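# On the Gap between Membership and Strong Membership Inference on Machine Learning Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trained model can reveal whether a record was in its training dataset. Zhao et al. (EuroS&P 2021) asked whether it must then also distinguish that record from its close neighbors, a task they call strong membership inference. They separated the two tasks for one attack on one specially constructed distribution. We prove a separation against all adversaries, on every distribution whose samples lie far apart. We also prove a converse: for every distribution, the largest possible gap is characterized by a mixing time of the random walk between neighbors. For i.i.d. binary attributes we find the sharp answer. With $m$ unbiased attributes, polynomially many records and radius $r=o(m)$, the least strong membership advantage compatible with membership advantage $\alpha$ is $(4+o(1))\alpha r/(m\ln m)$. With biased attributes, membership inference can be almost perfect while the model adds exactly nothing to strong membership inference. Finally, we refute the claim that attribute inference implies strong membership inference with the same advantage, and give a reduction with exactly optimal loss for unbiased attributes.

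## 1. Introduction

Models trained on private data are routinely opened to queries from the public. In a membership inference (MI) attack, a user exploits this access to decide whether a given record was used in training [1], [2], [3]. In an attribute inference (AI) attack, the user knows part of a record and tries to recover the rest [2].

Zhao et al. [4] relate these attacks through *strong membership inference* (SMI), where a member must be told apart from a random point within distance $r$ of a member. Their Theorem 1 states that MI does not imply SMI. Its proof builds a distribution supported on isolated pairs of points, and an attack that succeeds at MI but fails at SMI. Their Theorem 2 states that an AI adversary with advantage $\delta$ yields an SMI adversary with advantage $\delta+\epsilon(r)$, where $\epsilon(r)$ is the SMI advantage available without any model.

This leaves open whether the separation depends on the disconnected support or on the chosen attack, and how large it can be. We study the best possible separation: the least SMI advantage $\sigma(\alpha)$, against all adversaries, among learners whose MI advantage is at least $\alpha$. Our contributions are the following.

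- For every distribution and metric, we construct a learner that publishes each training record to within distance $(T-1)r$, yet has SMI advantage at most $\epsilon(r)+1/T$ (Theorem 1). Hence, if a fresh record is at distance more than $R$ from the training dataset with probability $\alpha$, then $\sigma(\alpha)\le\epsilon(r)+2r/R$.
- We show that this learner is optimal for every distribution, up to a constant factor and an arbitrarily small fixed change in $\alpha$. In this sense $\sigma(\alpha)$ has order $\max\{\epsilon(r),1/\tau(\alpha)\}$, for a mixing time $\tau$ defined below (Theorem 2).
- For unbiased binary attributes, we determine $\sigma(\alpha)$ up to a factor $1+o(1)$, even for exponentially large datasets (Theorem 3). For biased attributes, we show that $\sigma(\alpha)=\epsilon(r)$ exactly (Theorem 4).
- We disprove Theorem 2 of [4] by a model with $\epsilon(r)=0$, nearly maximal AI advantage and vanishing SMI advantage (Theorem 5). For $s$ missing attributes out of $m$ unbiased ones, we find the exact loss in passing from AI to SMI. It has order $\max\{1,m/(rs)\}$ (Theorem 6).

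## 2. Formal Treatment of Membership and Strong Membership Inference

We first set up the random walk between neighbors, and then use it to compare the two privacy notions.

### 2.1 Notation and Definitions

**Feature Space.** Records lie in a Borel subset of a complete separable metric space with metric $d$, and $B(x,r)$ is the closed ball of radius $r$ around $x$. The dataset $X=(x_1,\dots,x_n)$ is drawn i.i.d. from a distribution $\mathcal D$, and $\mu_X$ is its empirical distribution. The label of $x$ is $c(x)$, for a fixed concept $c$. We write $d(x,X)=\min_i d(x,x_i)$, and $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$ for total variation distance.

**Learners and Adversaries.** A learner $\mathcal L$ is any randomized map from $X$ to a published object $h$. It may depend on $\mathcal D$. Adversaries know $\mathcal D$, $c$ and $\mathcal L$, see all of $h$, and are computationally unbounded. Upper bounds on their advantage therefore also cover black-box attacks on any classifier computed from $h$.

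**Definition 1 (Neighbor Walk).** Fix $r>0$. Let $K(x,\cdot)$ be $\mathcal D$ conditioned on $B(x,r)$. On the $\mathcal D$-null set where this ball has measure zero, let $K(x,\cdot)$ be the point mass at $x$. The *neighbor walk* is the Markov chain with kernel $K$. Put
$$\epsilon=\epsilon(r)=\|\mathcal D-\mathcal DK\|.$$

This is the smallest $\epsilon(r)$ for which the indistinguishable neighbor assumption of [4] holds. We do not assume that it is small.

**Definition 2 (Sample Mixing Time).** For an integer $T\ge1$, let
$$A_T=\frac1T\sum_{t=0}^{T-1}K^t,\qquad \Delta(T)=\mathbb E\,\|\mu_XA_T-\mathcal D\|.$$
Let $\tau(\alpha)$ be the least $T$ with $\Delta(T)\le\alpha$, or $\infty$ if there is none.

Thus $\tau$ measures how long walks started from the training records need before they jointly resemble the population.

### 2.2 Formal Results: Separation and Its Limits

**Experiment 1 (MI [2]).**

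1. Sample $X$, compute $h\leftarrow\mathcal L(X)$, and sample a uniform index $i$ and a uniform bit $b$.
2. If $b=1$, set $x=x_i$. Otherwise sample $x\leftarrow\mathcal D$.
3. The adversary receives $(h,x,c(x))$ and outputs a bit $b'$.

**Experiment 2 (SMI [4]).** Proceed as in Experiment 1, but sample $x\leftarrow K(x_i,\cdot)$ when $b=0$.

**Definition 3 (Advantages).** In both experiments the advantage is $\Pr[b'=1\mid b=1]-\Pr[b'=1\mid b=0]$. Let $\mathrm{MI}(\mathcal L)$ and $\mathrm{SMI}(\mathcal L)$ be the suprema over all adversaries, and let
$$\sigma(\alpha)=\inf\{\mathrm{SMI}(\mathcal L):\mathrm{MI}(\mathcal L)\ge\alpha\},\qquad \inf\emptyset=\infty.$$

Each supremum is the total variation distance between the two laws of $(h,x)$. An adversary may ignore $h$, so $\mathrm{SMI}(\mathcal L)\ge\epsilon$ for every learner. The largest possible MI advantage is $\Delta(1)$, attained by publishing $X$.

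**Separating MI from SMI.** Our learner publishes a perturbed dataset $Y=(y_1,\dots,y_n)$. A *threshold attack* accepts $x$ when $d(x,Y)$ is at most a given value. Entries equal to a blank symbol $\bot$ are ignored in this distance.

**Theorem 1.** *Let $\mathcal D,d,r,n$ be arbitrary, and let $T\in\{1,2,\dots\}\cup\{\infty\}$. There is a learner $\mathcal L_T$, which perturbs each record independently, with the following properties.*

1. *$\mathrm{SMI}(\mathcal L_T)\le\epsilon+1/T$. In particular, $\mathrm{SMI}(\mathcal L_\infty)=\epsilon$.*
2. *If $T<\infty$, then $d(x_i,y_i)\le(T-1)r$ for all $i$ almost surely, and a threshold attack has MI advantage at least*
$$\Pr_{X,\;x\leftarrow\mathcal D}\big[d(x,X)>2(T-1)r\big].$$
3. *If $T=\infty$, then for every integer $L\ge1$ a threshold attack has MI advantage at least*
$$\|\mathcal D-\mathcal DK^L\|-n\sup_y\mathcal D(B(y,Lr)).$$

*Proof.* The neighbor walk need not preserve $\mathcal D$, so we first repair it. A maximal coupling gives a kernel $C$ that takes $\mathcal DK$ to $\mathcal D$ and moves a sample of $\mathcal DK$ with probability $\epsilon$. Hence there is a stationary process $(N_t,Z_t)_{t\in\mathbb Z}$ with
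$$N_t\leftarrow K(Z_{t-1},\cdot),\qquad Z_t\leftarrow C(N_t,\cdot),\qquad Z_t\sim\mathcal D.$$
Call $t$ a *break* if $Z_t\ne N_t$. Each time is a break with probability $\epsilon$. We use the following coupling.

(∗) A neighbor walk started at $Z_t$ can be made to agree with $Z_{t+1},Z_{t+2},\dots$ before the first break after $t$. Let it use the points $N_u$ up to and including that break, and fresh randomness afterwards.

Mark every break. If $T<\infty$, also draw an independent $U$ uniformly from $\{0,\dots,T-1\}$ and mark all times congruent to $-U$ modulo $T$. The marked process is still stationary. Let $W_t$ be the value of $Z$ at the last marked time not exceeding $t$, or $\bot$ if there is none.

The learner draws $y_i$ from the conditional law of $W_0$ given $Z_0=x_i$. The pairs $(y_i,x_i)$ are then independent copies of $(W_0,Z_0)$.

*Part 1.* In Experiment 2, the pair $(y_i,x)$ is distributed as $(W_0,N_1)$ when $b=0$. When $b=1$ it is distributed as $(W_0,Z_0)$, and hence, by stationarity, as $(W_1,Z_1)$. If time 1 is unmarked, then $(W_1,Z_1)=(W_0,N_1)$. Time 1 is marked with probability at most $\epsilon+1/T$. The index $i$ and the other entries of $Y$ are independent of this pair and of $b$, so they do not increase the distance.

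*Part 2.* The last mark is at most $T-1$ steps before time 0, and each unmarked step has length at most $r$. The attack with threshold $(T-1)r$ therefore accepts every member. If it accepts a fresh $x$, then $d(x,X)\le2(T-1)r$.

*Part 3.* Apply (∗) from time $-L$. At time 0 the neighbor walk has law $\mathcal DK^L$, whereas $Z_0\sim\mathcal D$. So a break occurs in $\{-L+1,\dots,0\}$ with probability at least $\|\mathcal D-\mathcal DK^L\|$. In that event $d(W_0,Z_0)\le Lr$. Use threshold $Lr$, and bound the false positive rate by a union bound. ∎

**From the Perturbed Dataset to a Classifier.** Let $h_Y$ predict the label given by any fixed classifier, with confidence
$$\frac12+\frac1{2+2d(x,Y)}.$$
Part 1 applies to $h_Y$. Each threshold attack becomes the confidence attack of [3], and uses one black-box query.

One can also train on the perturbed data. If the labels $c(x_i)$ are published along with $Y$, the bound in Part 1 grows by at most $\Pr[c(N_1)\ne c(Z_0)]$, the probability that a neighbor has a different label. To see this, repeat the proof with $(W_t,c(Z_t))$ in place of $W_t$. The resulting bound holds for any model trained on the pairs $(y_i,c(x_i))$.

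**Reducing MI to SMI.** In the other direction, an SMI adversary can walk away from its challenge and run an MI attack at the endpoint.

**Lemma 1.** *Let $J$ be a bounded random nonnegative integer, and let $R=\mathbb E[K^J]$. Every learner satisfies*
$$\mathrm{MI}(\mathcal L)\le\mathbb E[J]\cdot\mathrm{SMI}(\mathcal L)+\mathbb E\,\|\mu_XR-\mathcal D\|.$$

*Proof.* Suppose an MI adversary accepts $(h,x)$ with probability $g_h(x)$. Its advantage is
$$\mathbb E\big[\mu_X(g_h-Rg_h)\big]+\mathbb E\big[(\mu_XR-\mathcal D)g_h\big].$$
The second term is at most $\mathbb E\|\mu_XR-\mathcal D\|$. The first vanishes if $\mathbb E[J]=0$. Otherwise put
$$\psi_h=\sum_{t\ge0}\frac{\Pr[J>t]}{\mathbb E[J]}\,K^tg_h,$$
which takes values in $[0,1]$. Telescoping gives $g_h-Rg_h=\mathbb E[J]\,(\psi_h-K\psi_h)$. So the first term is $\mathbb E[J]$ times the SMI advantage of the adversary that accepts with probability $\psi_h(x)$. ∎

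The construction and the reduction match on every distribution.

**Theorem 2.** *For all $\mathcal D,d,r,n$ and all $0<\eta<\alpha<\Delta(1)$,*
$$\frac{\eta}{3}\,\sigma(\alpha-\eta)\;\le\;\max\Big\{\epsilon,\frac1{\tau(\alpha)}\Big\}\;\le\;\frac1\eta\,\sigma(\alpha+\eta).$$
*The left inequality is witnessed by the learners $\mathcal L_T$.*

*Proof.* Write $\tau=\tau(\alpha)\ge2$ and $\gamma=\max\{\epsilon,1/\tau\}$.

Suppose $\mathrm{MI}(\mathcal L)\ge\alpha+\eta$. If $\tau<\infty$, Lemma 1 with $J$ uniform on $\{0,\dots,\tau-1\}$ gives $\mathrm{SMI}(\mathcal L)\ge2\eta/\tau$. Together with $\mathrm{SMI}(\mathcal L)\ge\epsilon$, this proves the right inequality.

For the left inequality, we claim that for finite $T$,
$$\mathrm{MI}(\mathcal L_T)\ge\Delta(T)-3\xi,\qquad \xi=(T-1)\epsilon/2.\tag{1}$$
Let $\nu(y,\cdot)$ be the law of $Z_0$ given $W_0=y$. Given $Y$, a random member has law $\frac1n\sum_i\nu(y_i,\cdot)$. Therefore
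$$\mathrm{MI}(\mathcal L_T)=\mathbb E\,\Big\|\frac1n\sum_i\nu(y_i,\cdot)-\mathcal D\Big\|.$$

The point $Z_{-U}$ has law $\mathcal D$ and is independent of $U$. A break occurs in $\{-U+1,\dots,0\}$ with probability at most $\xi$. Outside this event, $W_0=Z_{-U}$, and by (∗) the point $Z_0$ ends a $U$-step neighbor walk from $Z_{-U}$. Thus the law of $(W_0,Z_0)$ is within $\xi$ of $\mathcal D(dy)A_T(y,dx)$, and the law of $W_0$ is within $\xi$ of $\mathcal D$. It follows that
$$\mathbb E\|\nu(W_0,\cdot)-A_T(W_0,\cdot)\|\le2\xi,\qquad \mathbb E\|\nu(W_0,\cdot)-A_T(Z_{-U},\cdot)\|\le3\xi.$$
Taking $n$ independent copies and applying the triangle inequality proves (1).

If $\gamma>0$, take $T=\min\{\tau-1,\lfloor2\eta/(3\epsilon)\rfloor+1\}$, omitting the second entry when $\epsilon=0$. Then $\Delta(T)>\alpha$ and $3\xi\le\eta$, so $\mathrm{MI}(\mathcal L_T)\ge\alpha-\eta$. Also,
$$\mathrm{SMI}(\mathcal L_T)\le\epsilon+\max\{2/\tau,\;3\epsilon/(2\eta)\}\le3\gamma/\eta.$$
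If $\gamma=0$, every finite $T$ gives MI advantage above $\alpha$ and SMI advantage at most $1/T$. ∎

The example of [4] is a degenerate case. Its distribution is uniform on $N$ isolated pairs, and the walk never leaves its pair. Hence $\epsilon=0$ and $\tau(\alpha)=\infty$ for $\alpha<1-n/N$.

**Observation 1.** *The separation does not need a disconnected support. It occurs when neighbors are hard to recognize without the model and the neighbor walk mixes slowly from the training dataset, and only then.*

## 3. Membership Inference on Binary Attributes

We now compute $\sigma$ for i.i.d. binary attributes. From here on, the feature space is $\{0,1\}^m$, the metric is Hamming distance, and $r$ is an integer with $1\le r\le m/4$. Limits are taken as $m\to\infty$, and $n$ and $r$ may depend on $m$.

### 3.1 Unbiased Attributes

Let $\mathcal D$ be uniform, so that $\epsilon=0$. Let $V_t$ be the sum modulo 2 of $t$ independent uniform points of $B(0,r)$. There are no breaks, and for finite $T$ the learner $\mathcal L_T$ adds an independent copy of $V_U$ to each record.

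Let $\bar r$ be the mean Hamming weight of $V_1$, and put
$$\lambda=1-\frac{2\bar r}{m},\qquad I(z)=\frac{1+z}2\ln(1+z)+\frac{1-z}2\ln(1-z).$$

**Theorem 3.** *Fix $a,\alpha\in(0,1)$. Let $\mathcal D$ be uniform, let $n\le2^{am}$, and suppose that $r=o(m)$ or $\ln n=o(m)$. Define $\rho\in(0,1)$ by $I(\rho)=\ln(nm)/m$. Then*
$$\sigma(\alpha)=(1+o(1))\,\alpha\,\frac{\ln(1/\lambda)}{\ln(1/\rho)}.$$
*In particular, if both $r=o(m)$ and $\ln n=o(m)$, then*
$$\sigma(\alpha)=(4+o(1))\,\frac{\alpha r}{m\ln\big(m/\ln(nm)\big)}.$$

*Proof.* See Appendix B. ∎

After $t$ steps, a record has correlation about $\lambda^t$ with its perturbed copy. The proof shows that membership is visible while this correlation exceeds $\rho$, and that the walks have mixed soon after it falls below $\rho$.

### 3.2 Biased Attributes

With biased attributes the neighbor walk drifts toward the more likely value. This forces frequent breaks, which $\mathcal L_\infty$ exploits.

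**Theorem 4.** *Fix $p\in(0,1)$ with $p\ne1/2$, and let the attributes be i.i.d. Bernoulli$(p)$. There is $a>0$ such that, if $n\le2^{am}$ and $r=o(m)$, then*
$$\mathrm{MI}(\mathcal L_\infty)=1-o(1),\qquad\mathrm{SMI}(\mathcal L_\infty)=\epsilon(r).$$
*Hence $\sigma(\alpha)=\epsilon(r)$ for each fixed $\alpha\in(0,1)$ and all large $m$. Moreover, $\epsilon(1)=O(m^{-1/2})$.*

*Proof.* See Appendix B. ∎

**Observation 2.** *On a product distribution with full support, a model can expose membership almost perfectly while the best SMI adversary does no better than one who never sees the model.*

## 4. Attribute Inference

In this section $\mathcal D$ is uniform on $\{0,1\}^m$, and $S$ is a set of $s$ missing attributes, with $1\le s\le m/2$. A *sibling* of $x$ is a vector that agrees with $x$ on the complement $\bar S$.

**Experiment 3 (AI [2], [4]).** Sample $h$, $b$ and $x$ as in Experiment 1. The adversary receives $(h,x_{\bar S},c(x))$ and outputs a sibling $x'$. Its advantage is $\Pr[x'=x\mid b=1]-\Pr[x'=x\mid b=0]$.

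### 4.1 AI without SMI

The *Conf AI* attack of [4], [5] returns the sibling on which the classifier is most confident. We apply it to the classifier $h_Y$ obtained from $\mathcal L_T$.

**Theorem 5.** *Suppose $(T-1)r\le m/8$. Every SMI adversary against $h_Y$ has advantage at most $1/T$. For every $S$, however, Conf AI has advantage at least*
$$1-2^{-s}-\frac{Trs}{2m}-ne^{-m/16}.$$

*Proof.* The first claim follows from Theorem 1. The attack ignores the label, so it succeeds on a fresh record with probability $2^{-s}$.

Let the challenge be $x_i$. We have $d(x_i,y_i)\le m/8$. Every other $y_j$ is uniform and independent of $x_i$. There are at least $m/2$ visible attributes, so by Hoeffding's inequality $y_j$ is within distance $m/8$ of $x_i$ on them with probability at most $e^{-m/16}$.

If no other $y_j$ is this close, the unique sibling nearest to $Y$ copies $y_i$ on $S$. This sibling equals $x_i$ unless some step of the perturbation flipped an attribute in $S$. The expected number of such flips is at most $\mathbb E[U]\,rs/m\le Trs/(2m)$. ∎

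Take $rs=o(m)$, $n\le e^{m/32}$ and $T=\lceil\sqrt{m/(rs)}\,\rceil$. The AI advantage is then $1-2^{-s}-o(1)$, while $\epsilon(r)=0$ and every SMI adversary has advantage $o(1)$. This contradicts Theorem 2 of [4].

The proof in [4] applies the indistinguishable neighbor assumption to an algorithm that queries the model. The assumption constrains only algorithms without such access. In our example, a masked attribute is recovered almost as often for a neighbor of a member as for the member itself.

### 4.2 The Optimal Reduction

Let $\pi_j$ be the probability that $V_1$ has an odd number of ones among $j$ given coordinates. Define
$$\kappa=2^{-s}\sum_{j\text{ odd}}\binom sj\frac1{\pi_j}.$$
For example, $\kappa=(m+1)/2$ when $r=s=1$.

**Theorem 6.** *Suppose that $c$ does not depend on the attributes in $S$.*

1. *For every learner, an AI adversary with advantage $\delta$ yields an SMI adversary that calls it once and has advantage exactly $\delta/\kappa$.*
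2. *For every $n$, there is a learner $\mathcal L$ on which an AI adversary has advantage $\kappa\cdot\mathrm{SMI}(\mathcal L)>0$.*
3. *$\frac12\max\{1,\frac m{rs}\}\le\kappa\le38\max\{1,\frac m{rs}\}$.*

*Proof.* Let $p_t$ be the mass function of $V_t$, and let $G=\sum_{t\ge0}(p_t-2^{-m})$. By Lemma 2 in Appendix A, the series converges and $G$ is nonincreasing in each coordinate. With $*$ denoting convolution, telescoping gives
$$G-p_1*G=\mathbb 1_{\{\mathbf 0\}}-2^{-m}.\tag{2}$$

Write vectors as $(u,w)$, with $u$ indexed by $S$. Put $\omega(w)=G(\mathbf 0,w)-G(\mathbf 1,w)\ge0$. Fourier inversion gives
$$\Pr[(V_t)_S=u]=2^{-s}\sum_{Q\subseteq S}(-1)^{\sum_{i\in Q}u_i}\,(1-2\pi_{|Q|})^t.$$
Here $0<\pi_j<1$ for $j\ge1$, since the ball contains zero and all unit vectors. Subtracting the case $u=\mathbf 1$ from the case $u=\mathbf 0$ and summing over $t$ shows that $\sum_w\omega(w)=\kappa$.

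*Part 1.* On challenge $x$, the SMI adversary samples $w$ with probability $\omega(w)/\kappa$. It runs the AI adversary on the visible attributes $x_{\bar S}\oplus w$ and the label they determine, obtaining a guess $z\in\{0,1\}^S$. It accepts with probability
$$\frac{G(z\oplus x_S,w)-G(\mathbf 1,w)}{\omega(w)},$$
which lies in $[0,1]$ by monotonicity.

Let $g_h(x)$ be the probability that the AI adversary succeeds on $x$, given $h$. This function sums to 1 over each set of siblings. Its mean is therefore $2^{-s}$, and our adversary accepts $x$ with probability
$$\psi_h(x)=\frac1\kappa\Big((G*g_h)(x)-\sum_wG(\mathbf 1,w)\Big).$$
By (2), $\psi_h-K\psi_h=(g_h-2^{-s})/\kappa$. Averaging over $h$ and a random member gives advantage $\delta/\kappa$.

*Part 2.* Put $H(u)=\sum_w\big(G(u,w)-G(u\oplus\mathbf 1,w)\big)$. Then $\sum_uH(u)=0$ and $H(\mathbf 0)=\kappa$. If $\bar p$ is the law of $(V_1)_S$, equation (2) gives
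$$H-\bar p*H=\mathbb 1_{\{\mathbf 0\}}-\mathbb 1_{\{\mathbf 1\}}.$$

The learner picks a uniformly random training record $z$. It publishes $y\in\{0,1\}^S$ with probability $2^{-s}+\beta H(y\oplus z_S)$, where $\beta>0$ is small enough to make these numbers nonnegative. For a random member $x$, the pair $(y,x)$ has mass
$$2^{-m}\Big(2^{-s}+\frac\beta nH(y\oplus x_S)\Big).$$
Guessing $x_S=y$ thus has AI advantage $\beta\kappa/n$. The two mass functions in Experiment 2 differ by
$$2^{-m}\,\frac\beta n\big(\mathbb 1[x_S=y]-\mathbb 1[x_S=y\oplus\mathbf 1]\big),$$
so $\mathrm{SMI}(\mathcal L)=\beta/n$.

*Part 3.* See Appendix C. ∎

Theorem 5 with $T=\lfloor m/(8rs)\rfloor$ shows that, for $rs=o(m)$, a loss of order $\kappa$ occurs even at constant AI advantage.

**Labels and Abstention.** Theorem 6 uses that the label reveals nothing about $x_S$ and that the adversary always returns a sibling. Without these conditions, the AI advantage is still at most the MI advantage, because an MI adversary can mask its challenge and check the answer [2]. Theorem 3 then gives a lower bound on SMI. Theorem 5 needs neither condition.

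**Observation 3.** *A small SMI advantage does not certify that attributes are safe. For one missing attribute, the SMI advantage must be small compared with $r/m$.*

## 5. Related Work

SMI was proposed in [5] and formalized in [4], which is the closest work to ours. Yeom et al. [2] defined the MI and AI advantages and gave reductions between them. Salem et al. [6] organize reductions and separations among MI, AI, reconstruction and other games. The game they abbreviate SMI is a different one, in which the adversary chooses the dataset. Jayaraman and Evans [7] compare AI with imputation, and Levi and Dagan [8] obtain reconstruction from MI when the adversary designs the distribution. Neighbors have also been used to calibrate MI attacks [9], and near-duplicates have been studied as an obstacle to them [10]. We know of no earlier bound on $\sigma$ for general or product distributions, and no earlier counterexample to Theorem 2 of [4].

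Several of our tools are classical. Averaging a chain over a uniformly random time gives an almost invariant measure; this is the Krylov–Bogolyubov argument, and it underlies the Cesàro mixing time [11]. Uniform noise plays a similar role in $(0,\delta)$-differential privacy [12]. Lemma 1 is a hybrid argument, and $G$ is the fundamental matrix of the walk [13]. The truncated second moment in Appendix B is the soft covering method [14], [15]. For $n=r=1$, the time scale in Theorem 3 is the familiar cutoff time $\frac14m\ln m$ of the hypercube [16]. Our contribution is the learner $\mathcal L_T$, and the proofs that these quantities give the optimal trade-offs between the inference notions.

## 6. Conclusion

MI and SMI separate on every distribution where records lie many neighbor steps apart and $\epsilon(r)$ is small. A single family of learners achieves the best separation, up to the constants and slack in Theorem 2, and for i.i.d. binary attributes our bounds are sharp. The same learners show that attribute inference can succeed when every SMI attack fails. These are results about the extremes over all learners, and they do not contradict the experiments in [4]. How close standard training algorithms come to these extremes remains open.

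## Appendix A. Hamming Balls and Walks

Here $\mathcal D$ is uniform and $p_t$ is the mass function of $V_t$. For a vector $v$ of Hamming weight $|v|$, let $\mathrm{cor}(v)=1-2|v|/m$.

**Lemma 2.** *For $1\le r\le m/4$ and $t\ge0$:*

1. *$\Pr[|V_1|=r]\ge2/3$ and $r(1-3/m)\le\bar r\le r$.*
2. *$\mathrm{cor}(V_t)$ has mean $\lambda^t$ and variance at most $1/m$.*
3. *$p_t(v)$ depends only on $|v|$ and is nonincreasing in $|v|$.*
4. *$\|p_t-\mathcal D\|\le\sqrt{3m}\,\lambda^t$.*

*Proof.* (1) For $1\le k\le r$, we have $\binom m{k-1}/\binom mk\le q$, where $q=4r/(3m)\le1/3$. Hence $\Pr[|V_1|=r]\ge1-q$, and $r-\bar r\le\sum_kkq^k\le3r/m$.

(2) Each sign $(-1)^{(V_t)_i}$ has mean $\lambda^t$. The product of two distinct signs has mean $(1-2\pi_2)^t$, and $1-2\pi_2\ge0$ because $\pi_2\le2r/m$.

Condition on one coordinate of $V_1$. The others are uniform on a ball of radius $r-1$ if it equals 1, and of radius $r$ otherwise. The smaller ball has smaller mean weight, so the coordinates are negatively correlated. Thus $1-2\pi_2\le\lambda^2$, and distinct signs of $V_t$ have nonpositive covariance.

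(3) Symmetry gives the first claim. For the second, fix a coordinate, and let $f^0,f^1$ be the two restrictions of a function $f$ along it. Then
$$(f*g)^0-(f*g)^1=(f^0-f^1)*(g^0-g^1).$$
Both $p_0$ and $p_1$ are nonincreasing in that coordinate, so every $p_t$ is.

(4) Let $v$ be uniform and let $M=m\,\mathrm{cor}(v)$. By (3), $2^mp_t$ is a constant plus $\sum_ka_k\mathbb 1[M\ge k]$, with all $a_k\ge0$. Put $q_k=\Pr[M\ge k]$. Since $M$ is symmetric, and conditioning $|M|$ to exceed a threshold cannot lower its mean,
$$\mathbb E\big[M\,\mathbb 1[M\ge k]\big]\ge\min\{q_k,1-q_k\}\,\mathbb E|M|.$$
Therefore
$$\|p_t-\mathcal D\|\le\sum_ka_kq_k(1-q_k)\le\frac{\mathbb E[M\,2^mp_t(v)]}{\mathbb E|M|}=\frac{m\lambda^t}{\mathbb E|M|}.$$
Finally, Hölder's inequality gives $\mathbb E|M|\ge(\mathbb EM^2)^{3/2}/(\mathbb EM^4)^{1/2}\ge\sqrt{m/3}$. ∎

## Appendix B. Sharp Separation on Binary Attributes

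**Proof of Theorem 3.** The function $I$ is even and convex. It increases from $0$ to $\ln2$ on $[0,1]$, and $z^2/2\le I(z)\le z^2$. So for large $m$, the number $\rho$ exists and satisfies
$$\rho\le\rho_0<1,\qquad\ln m\le m\rho^2\le2\ln(nm),\tag{3}$$
where $\rho_0$ depends only on $a$. Put $T_*=\ln\rho/\ln\lambda$. If $r=o(m)$, then $\lambda\to1$. If $\ln n=o(m)$, then $\rho\to0$ while $\lambda\ge1/2$. In both cases $T_*\to\infty$. Fix $\eta\in(0,1)$.

*Upper bound.* Use $\mathcal L_T$ with $T=\lfloor(1-\eta)T_*\rfloor$, and accept when $d(x,Y)\le(1-\rho)m/2$. By the Chernoff bound, a fresh record is accepted with probability at most $ne^{-mI(\rho)}=1/m$.

For $t<T$, we have $\lambda^t\ge\rho^{1-\eta}\ge\rho_0^{-\eta}\rho$. By Lemma 2(2), Chebyshev's inequality and (3), a member is rejected with probability at most
$$\frac1{m\rho^2(\rho_0^{-\eta}-1)^2}=o(1).$$
Hence $\mathrm{MI}(\mathcal L_T)=1-o(1)$. Run $\mathcal L_T$ with probability $\alpha/\mathrm{MI}(\mathcal L_T)$, and otherwise publish nothing. Since $\epsilon=0$, both advantages scale by this probability. Thus
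$$\sigma(\alpha)\le\frac{(1+o(1))\,\alpha}{(1-\eta)T_*}.$$

*Lower bound.* Let $t=\lceil(1+\eta)T_*\rceil$, so that $\lambda^t\le\rho^{1+\eta}\le\rho_0^\eta\rho$. We show that
$$e_t:=\mathbb E\|\mu_XK^t-\mathcal D\|=o(1).$$
Fix $\zeta\in(\rho_0^\eta,1)$ and put $\ell=3/(1-\zeta)$.

If $n\le m^\ell$, then $\rho^2=O((\ln m)/m)$ by (3). Convexity and Lemma 2(4) give $e_t\le\sqrt{3m}\,\rho^{1+\eta}=o(1)$.

Suppose $n>m^\ell$. Write $2^mp_t=f_1+f_2$, where $f_1$ is the restriction to the set $\{v:|\mathrm{cor}(v)|\le\zeta\rho\}$. Under the uniform measure, Chebyshev's inequality gives
$$\mathbb Ef_2=\Pr\big[|\mathrm{cor}(V_t)|>\zeta\rho\big]\le\frac1{m\rho^2(\zeta-\rho_0^\eta)^2}=o(1).$$
By symmetry, $p_t(v)\le1/\binom m{|v|}$. The standard bound $\binom mk\ge2^me^{-mI(1-2k/m)}/(m+1)$ and the inequality $I(\zeta\rho)\le\zeta I(\rho)$ then give
$$f_1\le(m+1)(nm)^\zeta\le2n/m,$$
where the last step uses $n^{1-\zeta}>m^3$. Since $\mathbb Ef_1\le1$, the variance of $f_1$ is at most $2n/m$.

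For fixed $x$, the points $x\oplus x_i$ are independent and uniform. Averaging over a uniform $x$, we obtain
$$e_t=\frac12\,\mathbb E\,\Big|\frac1n\sum_i(f_1+f_2)(x\oplus x_i)-1\Big|\le\frac12\sqrt{\frac2m}+\mathbb Ef_2=o(1).$$

Lemma 1 with $J=t$ now gives $\sigma(\alpha)\ge(\alpha-o(1))/t$. Since $\eta$ was arbitrary, $\sigma(\alpha)\sim\alpha/T_*$.

For the last formula, Lemma 2(1) gives $\ln(1/\lambda)\sim2r/m$ when $r=o(m)$. When $\ln n=o(m)$, we have $\rho^2\sim2\ln(nm)/m$, and so $\ln(1/\rho)\sim\frac12\ln(m/\ln(nm))$. ∎

**Proof of Theorem 4.** By symmetry, assume $p<1/2$. Put $\theta=p/(1-p)$ and fix $\theta'\in(\theta,1)$. Choose $\zeta\in(0,p/3)$ and $a>0$ small enough that
$$\theta^2\,\frac{1-p+2\zeta}{p-3\zeta}\le\theta',\qquad2^{a+H_2(\zeta)}(1-p)<1,$$
where $H_2$ is the binary entropy. This is possible because the first left-hand side tends to $\theta$ as $\zeta\to0$. Let $m$ be large, so that $r\le\zeta m$.

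*The walk drifts.* Let $x$ have weight $w\ge(p-2\zeta)m$. One step from $x$ flips $i$ ones and $j$ zeros, where $i+j\le r$, with probability proportional to $\binom wi\binom{m-w}j\theta^{j-i}$. Comparing the probabilities of $(i,j)$ and $(i-1,j+1)$ and summing gives
$$\mathbb E[j(w-i)]=\theta^2\,\mathbb E[i(m-w-j)].$$
Hence $(w-r)\,\mathbb Ej\le\theta^2(m-w)\,\mathbb Ei$, and so $\mathbb Ej\le\theta'\,\mathbb Ei$.

For $k<r$, double counting shows that the sphere of radius $k+1$ around $x$ has at least $\theta(m-k)/(k+1)$ times the $\mathcal D$-mass of the sphere of radius $k$. This ratio exceeds 1 for large $m$, so $\mathbb E[i+j]\ge r/2$. The weight therefore falls in expectation by at least $(1-\theta')r/4$.

*The drift exposes membership.* Let $L=\lfloor\zeta m/r\rfloor$, and start the walk from $\mathcal D$. With probability $1-o(1)$, its initial weight is within $m^{2/3}$ of $pm$. In that case the weight stays at least $(p-2\zeta)m$ for $L$ steps.

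Over these steps the total drift is at least $(1-\theta')Lr/4=\Omega(m)$, while the martingale part has variance at most $Lr^2=o(m^2)$. The final weight is thus at most $pm-\Omega(m)$ with probability $1-o(1)$. Under $\mathcal D$ this event has probability $o(1)$, so $\|\mathcal D-\mathcal DK^L\|=1-o(1)$.

A ball of radius $Lr\le\zeta m$ has at most $2^{H_2(\zeta)m}$ points, each of mass at most $(1-p)^m$. Hence $n\sup_y\mathcal D(B(y,Lr))=o(1)$. Parts 1 and 3 of Theorem 1 now give the claims about $\mathcal L_\infty$ and $\sigma$.

*The case $r=1$.* We have $\mathcal D(B(y,1))=\mathcal D(y)F(|y|)$, where $F(w)=1+w/\theta+(m-w)\theta$. This function is affine with constant slope, is at least $\theta m$, and satisfies $F(pm)=m+1$. Therefore
$$\frac{(\mathcal DK)(x)}{\mathcal D(x)}=\sum_{y\in B(x,1)}\frac1{F(|y|)}=1+O\Big(\frac{\big||x|-pm\big|+1}m\Big).$$
Averaging the error over $x\leftarrow\mathcal D$ gives $\epsilon(1)=O(m^{-1/2})$. ∎

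## Appendix C. The Size of the Reduction Loss

**Proof of Theorem 6, Part 3.** We first show that for $1\le j\le m/2$,
$$\tfrac1{15}\min\{1,jr/m\}\le\pi_j\le\min\{1,jr/m\}.\tag{4}$$
The upper bound is a union bound.

For the lower bound, condition on $|V_1|=r$, which has probability at least $2/3$. Pair each of the $j$ coordinates with a distinct coordinate outside them, and let $N$ count the pairs whose two bits differ. A given pair differs with probability
$$q=\frac{2r(m-r)}{m(m-1)}\ge\frac rm.$$
Two given pairs both differ with probability at most $4(r/m)^2\le4q^2$. By the Cauchy–Schwarz inequality,
$$\Pr[N>0]\ge\frac{(jq)^2}{jq+4j^2q^2}\ge\tfrac15\min\{1,jr/m\}.$$
On the event $N>0$, swapping the bits of the first differing pair is a measure-preserving involution that changes the parity of the $j$ coordinates. That parity is therefore odd with conditional probability $1/2$. This proves (4).

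Since $\sum_{j\text{ odd}}\binom sj=2^{s-1}$, the upper bound in (4) gives $\kappa\ge\frac12\max\{1,m/(rs)\}$. For the other direction, use $1/\pi_j\le15\big(1+m/(jr)\big)$ and
$$\sum_{j\text{ odd}}\frac1j\binom sj\le\frac2{s+1}\sum_{j\text{ odd}}\binom{s+1}{j+1}\le\frac{2^{s+1}}{s+1}.$$
These give $\kappa\le\frac{15}2+\frac{30m}{rs}\le38\max\{1,\frac m{rs}\}$. ∎
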